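\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tile}[2]{\begin{tikzpicture}[scale=.66]
  \foreach \nn/\xx/\yy in {A/0/0,U/1/0,S/2/0,B/3/0,W/0/1,p/1/1,q/2/1,E/3/1,
     F/0/2,N/1/2,V/2/2,G/3/2,r/1/1.5} \coordinate (\nn) at (\xx,\yy);
  \draw[thick] (A) rectangle (G);
  \foreach \ea/\eb in {#2} \draw (\ea)--(\eb);
  \foreach \nn in {S,W,N,E} \fill (\nn) circle (3pt);
  \node at (1.5,-.6) {#1};\end{tikzpicture}}

\title{Power Diagram Detection in the Plane\\ Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Borgwardt and Frongillo use a linear program to decide, in weakly polynomial time, whether a cell complex is a power diagram. We show that general linear programming cannot be avoided, even for triangulations of a rectangle. Feasibility of $m$ linear inequalities in $n$ variables with integer data reduces, in $O(mn)$ arithmetic operations, to detection for $O(mn)$ triangles. Hence detection has a strongly polynomial algorithm if and only if linear feasibility has one.

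The reduction comes from a universality theorem. For rational data, it holds already for lattice triangulations with edges of length at most $\sqrt5$: every open rational polyhedral cone is a linear image of the set of admissible sites of such a triangulation. Detection is P-complete on this class, and trivial if all edges are shorter. We also prove that for $k$ triangles with integer vertices and edges of length at most $\ell\ge\sqrt5$, writing down the sites takes $\Theta(k^2\log\ell)$ bits in the worst case. As a consequence, elicitability of a finite property is P-complete already for three outcomes.
\end{abstract}

\section{Introduction and Background}

Several questions in information elicitation come down to one geometric test: a contract with the desired incentives exists exactly when a certain partition of the space of private information is a power diagram~\cite{ls09,fk14,fw17}. Borgwardt and Frongillo~\cite{bf17} carry out this test with a short linear program. Their program is sparse and highly structured, particularly in the plane, so one might hope to replace it by a combinatorial algorithm, to solve it quickly in parallel, or at least to find a solution with small numbers. In this paper, we determine what stands in the way of each of these improvements.

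We use the description of power diagrams by affine functions~\cite{a87,bf17}.

\begin{definition}[Power Diagram]\label{def:pd}
Let $D\subseteq\reals^d$ be convex. A decomposition $P=(P_1,\dots,P_k)$ of $D$ into full-dimensional cells is a \emph{power diagram} if there are \emph{sites} $s_1,\dots,s_k\in\reals^d$ and numbers $\gamma_1,\dots,\gamma_k$ such that, for all $i$,
\begin{equation}\label{eq:pd}
P_i=\{x\in D: s_i^Tx-\gamma_i\ge s_j^Tx-\gamma_j\ \text{ for all } j\}.
\end{equation}
In this case we call $(s_1,\dots,s_k)$ \emph{admissible} for $P$.
\end{definition}

Equivalently, $x$ is assigned to a site that minimizes $\|x-s_j\|^2-w_j$, where $w_j=\|s_j\|^2-2\gamma_j$. In discrete geometry, such decompositions are called \emph{regular}. Our hard instances are triangulations of an axis-parallel rectangle. A triangulation is a \emph{lattice triangulation} if its vertices are exactly the integer points of the rectangle; all of its triangles then have area $1/2$.

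In Section~\ref{sec:univ}, we show that every cone $\{x>0:Mx>0\}$ can be read off from the admissible sites of a triangulation with a constant number of triangles per entry of $M$. If $M$ has small integer entries, we obtain a lattice triangulation whose edges are no longer than a knight's move. Section~\ref{sec:lower} derives the equivalence with linear programming, P-completeness, and bounds on the size of the sites that are tight up to a constant in the exponent. Section~\ref{sec:app} transfers these results to information elicitation, and Section~\ref{sec:concl} describes what remains open.

\section{Linear Programming by Power Diagram Detection}\label{sec:univ}

We study the following special case of the detection problem for restricted domains~\cite[Problem~2]{bf17}. Other domains, including $\reals^d$, are treated in Proposition~\ref{prop:domain}.

\begin{problem}[Detection for Triangulated Rectangles]\label{prob}
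Let $T=(P_1,\dots,P_k)$ be a face-to-face triangulation of a rectangle $R\subset\reals^2$, given by rational vertex coordinates and its adjacency structure.

\noindent\emph{Decide:} Is $T$ a power diagram?
\end{problem}

Some neighboring problems are easy. Voronoi diagrams can be recognized in strongly polynomial, indeed linear, time in fixed dimension~\cite{h92}. There is also a direct algorithm for power diagrams if the complex is simple, which in the plane means that three cells meet at each interior vertex~\cite{a87b}. For general complexes, the methods of~\cite{r99,drs10,jr16,bf17} solve a system of linear inequalities. We are not aware of an earlier reduction in the opposite direction in fixed dimension.

Closest to our construction is the work of Kaibel and Ziegler~\cite{kz03}. They prove that all lattice triangulations of rectangles of width two are regular, and they find a compact characterization of regularity by forbidden patterns unlikely in general. They also give an example, due to Santos, in which four regular pieces are patched into a triangulation that is not regular. We turn this interaction between pieces into a means of computation. Projections of cones of lifting functions to boundary data are used in~\cite{count26} to count regular triangulations. Our theorem is in the spirit of the universality results for three-way transportation polytopes~\cite{do06} and local marginal polytopes~\cite{pw15}. It differs from universality for Delaunay triangulations~\cite{apt15}, where the combinatorial type is prescribed and the vertices may move.

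The proof has three steps. We first design tiles that each enforce one or two inequalities. We then assemble tiles to simulate a planar network, and finally lay out a matrix as such a network.

\subsubsection*{Stresses and Loads.}

A \emph{lifting} of $T$ is a convex function on $R$ whose maximal affine pieces are the triangles of $T$. By~\eqref{eq:pd}, the admissible sites are the gradients of the liftings. An edge is \emph{inner} if it is not contained in the boundary of $R$. A \emph{stress} assigns a number $\lambda_e$ to each inner edge $e$ such that
\begin{equation}\label{eq:equil}
\sum_{v:\ uv\text{ an edge}}\lambda_{uv}(v-u)=0\qquad\text{for every interior vertex }u.
\end{equation}
Let $f$ be continuous, and affine with gradient $s_i$ on each $P_i$. If $P_i$ and $P_j$ share the edge $e$, then $s_j-s_i=\lambda_ea_{ij}$ for some $\lambda_e$, where $a_{ij}$ is the normal vector of $e$ that has the same length as $e$ and points into $P_j$. We use the classical correspondence of Maxwell, together with the local criterion for convexity~\cite{abcw88,drs10}: the map $f\mapsto\lambda$ is a bijection from such functions, modulo affine functions, onto the stresses, and $f$ is a lifting if and only if all $\lambda_e$ are positive. The $\lambda_e$ are the scaling variables in the linear program of~\cite{bf17}.

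Let $b$ be a vertex on a side of $R$, but not a corner. The \emph{load} $L_b$ is the jump at $b$ in the slope of $f$ along this side. Adding the jumps of the gradient around $b$ gives
\begin{equation}\label{eq:load}
L_b=\sum_{v:\ bv\text{ an inner edge}}\lambda_{bv}\cdot\operatorname{dist}(v,\text{side containing }b).
\end{equation}
The loads of a lifting are positive. Each load is also the difference of two sites in one of the two coordinates. We call any such difference a \emph{gap}.

\subsubsection*{Tiles.}

We name the integer points of $[0,3]\times[0,2]$ as follows, with $A=(0,0)$ and $G=(3,2)$:
\[
\begin{array}{c@{\quad}c@{\quad}c@{\quad}c}
F&N&V&G\\ W&p&q&E\\ A&U&S&B
\end{array}
\]
The points $S,W$ are the \emph{input ports}, and $N,E$ are the \emph{output ports}. A \emph{tile} is one of the triangulations in Figure~\ref{fig:tiles}. The tiles $\tau_0,\dots,\tau_3$ are lattice triangulations with edges of length at most $\sqrt5$, and we call $\tau_0$ \emph{blank}. The tile $\sigma_\alpha$ depends on a real parameter $1<\alpha<2$. Its only interior vertex is $r=(1,h)$, where $h=2(\alpha+1)/3$.

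\begin{figure}[t]
\centering
\tile{$\tau_0$}{p/F,p/N,p/q,p/S,p/U,p/A,p/W,q/N,q/V,q/G,q/E,q/B,q/S}\hfill
\tile{$\tau_1$}{p/F,p/N,p/q,p/U,p/A,p/W,q/N,q/E,q/B,q/S,q/U,E/N,E/V}\hfill
\tile{$\tau_2$}{p/N,p/S,p/U,p/A,p/W,q/N,q/E,q/B,q/S,N/S,W/N,E/N,E/V}\hfill
\tile{$\tau_3$}{p/N,p/q,p/U,p/A,p/W,q/N,q/V,q/E,q/S,q/U,W/N,E/S,E/V}\hfill
\tile{$\sigma_\alpha$}{r/N,r/F,r/W,r/A,r/U,r/S,r/B,B/N,E/N,E/V}

\medskip
$\begin{array}{c@{\quad}l@{\quad}l@{\quad}l}
&\text{neighbors of $p$ (or $r$)}&\text{neighbors of }q&\text{other inner edges}\\ \hline
\tau_0&F,N,q,S,U,A,W&p,N,V,G,E,B,S&\text{none}\\
\tau_1&F,N,q,U,A,W&p,N,E,B,S,U&EN,\ EV\\
\tau_2&N,S,U,A,W&N,E,B,S&NS,\ WN,\ EN,\ EV\\
\tau_3&N,q,U,A,W&p,N,V,E,S,U&WN,\ ES,\ EV\\
\sigma_\alpha&F,N,B,S,U,A,W&&BN,\ EN,\ EV
\end{array}$
\caption{The five tiles and their inner edges. The dots are the ports.}\label{fig:tiles}
\end{figure}

Table~\ref{tab} lists some nonnegative stresses of each tile, written as formal sums of edges. Each entry can be checked directly from~\eqref{eq:equil} and~\eqref{eq:load}. All of these stresses have load zero at $U$ and $V$.

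\begin{table}[t]
\caption{Nonnegative stresses and their loads at the ports.}\label{tab}
\centering
$\begin{array}{c@{\qquad}l@{\qquad}l}
\text{tile}&\text{stress}&(L_S,L_W,L_N,L_E)\\ \hline
\tau_0&pS+pF&(1,0,0,0)\\
&2pW+2pq+qB+qG&(0,2,0,0)\\
&qN+qB&(0,0,1,0)\\
&pA+pF+2pq+2qE&(0,0,0,2)\\ \hline
\tau_1&qS+qN+qE&(1,0,1,1)\\
&pW+pq+qE&(0,1,0,1)\\
&qN+qB&(0,0,1,0)\\
&pA+pF+2pq+2qE&(0,0,0,2)\\ \hline
\tau_2&pS+pW+pN&(1,1,1,0)\\
&NS&(2,0,2,0)\\
&WN&(0,1,1,0)\\
&qN+qB&(0,0,1,0)\\
&EN&(0,0,1,2)\\ \hline
\tau_3&WN&(0,1,1,0)\\
&pW+pq+qE&(0,1,0,1)\\
&pA+pN+pq+qE&(0,0,1,1)\\
&ES&(1,0,0,1)\\ \hline
\sigma_\alpha&rW+\frac12\,rB+\frac{\alpha}{2-h}\,rN&(0,1,\alpha,0)\\
&BN&(0,0,2,0)\\
&EN&(0,0,1,2)\\
&rS+rA+\frac{2h}{2-h}\,rN&(h,0,2h,0)
\end{array}$
\end{table}

\begin{lemma}\label{lem:tile}
\begin{enumerate}
\item[(a)] The liftings of the tiles satisfy
\[
\begin{array}{l@{\ \ }l@{\qquad}l@{\ \ }l}
\tau_1:&L_S<L_N,\ \ L_S+L_W<L_E;&\tau_2:&L_S<L_N,\ \ L_W<L_N;\\
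\tau_3:&L_W<L_N+L_E;&\sigma_\alpha:&\alpha L_W<L_N.
\end{array}
\]
\item[(b)] Let $z\in\reals^4$ be a combination, with all coefficients positive, of the load vectors that Table~\ref{tab} lists for a tile. For every sufficiently small $\varepsilon>0$, this tile has a lifting with $(L_S,L_W,L_N,L_E)=z$ and $L_U=L_V=\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda$ be a positive stress, and write $(\xi,\eta)$ for the coordinates in the plane.

In $\tau_1$, apply the functionals $\eta$ and $\xi+\eta$ to~\eqref{eq:equil} at $q$, and $\xi$ at $p$:
\begin{gather*}
\lambda_{qN}=\lambda_{qS}+\lambda_{qU}+\lambda_{qB},\qquad
\lambda_{qE}=\lambda_{qS}+\lambda_{pq}+2\lambda_{qU},\\
\lambda_{pq}=\lambda_{pW}+\lambda_{pA}+\lambda_{pF}.
\end{gather*}
The claim follows, as $L_S=\lambda_{qS}$, $L_W=\lambda_{pW}$, $L_N>\lambda_{qN}$ and $L_E>\lambda_{qE}$.

In $\tau_2$, apply $\xi$ and $\eta$ at $p$, and $\eta$ at $q$:
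\[
\lambda_{pS}=\lambda_{pW}+\lambda_{pA},\qquad
\lambda_{pN}=\lambda_{pS}+\lambda_{pU}+\lambda_{pA},\qquad
\lambda_{qN}=\lambda_{qS}+\lambda_{qB}.
\]
Thus $L_N=\lambda_{pN}+\lambda_{qN}+2\lambda_{NS}+\lambda_{WN}+\lambda_{EN}$ exceeds both $L_S=\lambda_{pS}+\lambda_{qS}+2\lambda_{NS}$ and $L_W=\lambda_{pW}+\lambda_{WN}$.

In $\tau_3$, applying $\xi$ at $p$ and at $q$ gives $\lambda_{pW}<\lambda_{pq}<\lambda_{qE}$. Hence $L_W=\lambda_{WN}+\lambda_{pW}<L_N+L_E$.

In $\sigma_\alpha$, apply $h\xi/2+\eta$ at $r$. On the vectors from $r$ to $N,W,B,F,A,U,S$, this functional takes the values $2-h$, $-\alpha$, $0$, $1-\alpha$, $-3h/2$, $-h$, $-h/2$. Only the first is positive, so $L_N>(2-h)\lambda_{rN}>\alpha\lambda_{rW}=\alpha L_W$.

(b) Every tile has a positive stress. For $\tau_0,\dots,\tau_3$, this holds because lattice triangulations of rectangles of width two are regular~\cite[Proposition~3.4]{kz03}. For $\sigma_\alpha$, it holds because $r$ lies in the interior of the convex hull of its neighbors.

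There is also a nonnegative stress with $L_U>0=L_V$: take $pU+pN$, or $(2-h)\,rU+h\,rN$ in $\sigma_\alpha$. Likewise, $EV$, or $qV+qS$ in $\tau_0$, has $L_V>0=L_U$. Adding suitable multiples of these two to a small positive stress, we obtain a positive stress $\lambda^\circ$ with $L_U=L_V=1$. Let $z^\circ$ be its vector of port loads.

The listed vectors of each tile span $\reals^4$, so their positive combinations form an open set. For small $\varepsilon$, this set contains $z-\varepsilon z^\circ$. Add the corresponding nonnegative stress to $\varepsilon\lambda^\circ$. \qed
\end{proof}

A \emph{mosaic} is a rectangular array of boxes $[3i,3i+3]\times[2j,2j+2]$, each filled with a tile. The tile in box $(i,j)$ is reflected from left to right if $j$ is odd, and from top to bottom if $i$ is odd. With this rule, wherever two boxes share a side, $E$ meets $W$, or $N$ meets $S$ and $V$ meets $U$. The rows and columns thus become one-way streets that lead from outputs to inputs. Even rows point right, odd rows left, even columns up, and odd columns down. Since loads are jumps of slopes along the sides of the boxes, a lifting of the mosaic gives a shared point the same load in both tiles. The tiles interact in no other way.

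\begin{lemma}\label{lem:glue}
Suppose that each tile of a mosaic is given a lifting, and that the loads agree on all shared sides. Then the mosaic has a lifting with the same loads.
\end{lemma}

\begin{proof}
On a side of a box, a lifting is determined by the loads and by its values at the two corners. Visit the boxes row by row, from the bottom up and from left to right. When a box is reached, at most three of its corners belong to earlier boxes. Add an affine function to its lifting to match the values there. This yields a continuous function on the mosaic, with $\lambda_e>0$ on all edges inside the boxes. Now add $\mu\sum_i|\xi-3i|+\mu\sum_j|\eta-2j|$, summing over the lines between the boxes. This function is affine on each box, so it changes no load. For large $\mu$, it makes $\lambda_e$ positive on all edges between boxes. \qed
\end{proof}

\subsubsection*{Networks.}

A \emph{network} is a finite directed graph whose nodes have the following types.
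\[
\begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}l}
\text{type}&\text{incoming}&\text{outgoing}&\text{constraint}\\ \hline
\text{sum}&x,y&z&x+y<z\\
\text{split}&x&y,z&x<y+z\\
\text{fork}&x&y,z&x<y,\ x<z\\
\text{join}&x,y&z&x<z,\ y<z\\
\text{scale by }\alpha\in(1,2)&x&y&\alpha x<y
\end{array}
\]
There may also be \emph{terminals}, which have degree one and impose no constraint. A \emph{solution} assigns positive numbers to the arcs so that all constraints hold.

A \emph{grid drawing} places the nodes at integer points and routes the arcs along the integer grid, without intersections except at common end nodes. We require that at each node of degree three, one incoming and one outgoing arc continue each other in a straight line. This line is horizontal for sums and splits, and vertical for forks and joins. A scale node is entered horizontally and left vertically. Arcs may bend freely, and the third arc at a node may attach on either side. Hence every crossing-free drawing of a network can be turned into a grid drawing on a sufficiently fine grid.

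\begin{lemma}\label{lem:net}
For a network with a grid drawing in a $u\times v$ grid, there is a mosaic of $O(u)\times O(v)$ tiles, with one marked port for each arc, such that the vectors of marked loads of the liftings are exactly the solutions of the network. The tiles $\sigma_\alpha$ occur only at scale nodes.
\end{lemma}

\begin{proof}
Every maximal straight segment of the drawing has a consistent direction. Magnify the drawing by $10$. Then move each maximal segment that points down by one unit to the right, and each one that points left by one unit up. Nodes and bends move with the segments that contain them. Identify the integer point $(i,j)$ with the box $(i,j)$. All arcs now follow the one-way streets and have length at least $9$. Further, two boxes of the drawing share a side only if they are consecutive on an arc.

Fill the boxes as follows.
\begin{itemize}
\item Use $\tau_1$ for sums, forks, straight pieces of arcs, and bends from vertical to horizontal.
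\item Use $\tau_2$ for joins and for bends from horizontal to vertical.
\item Use $\tau_3$ for splits and $\sigma_\alpha$ for scale nodes.
\item Use $\tau_0$ for terminals and for all boxes outside the drawing.
\end{itemize}
Each unit step of an arc passes a port, which we call \emph{used}. Mark the first port of each arc. Note that an unused port belongs to at most one tile that is not blank.

Consider a lifting. By Lemma~\ref{lem:tile}(a), the loads increase along each arc, and the loads at the ports of each node satisfy its constraint. Constraints remain true when incoming values decrease, so the marked loads form a solution.

Conversely, let $(x_a)$ be a solution. Assign strictly increasing loads to the ports of each arc $a$, starting with $x_a$. If $a$ enters a split whose outgoing arcs have values $y$ and $z$, let its last load lie strictly between $\max(x_a,|y-z|)$ and $y+z$. Otherwise, keep the last load so close to $x_a$ that all constraints still hold at the nodes.

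We claim that in each tile, the loads at the used ports extend to a positive combination of the vectors in Table~\ref{tab}.
\begin{itemize}
\item For $\tau_1$, the positive combinations are all positive vectors with $L_S<L_N$ and $L_S+L_W<L_E$. Take unused inputs small and unused outputs large.
\item For $\tau_2$, they project onto all positive $(L_S,L_W,L_N)$ with $L_N>\max(L_S,L_W)$. Indeed, give the first vector a coefficient strictly between $\max(0,L_S+L_W-L_N)$ and $\min(L_S,L_W)$. If $S$ is unused, take $L_S$ small.
\item For $\tau_3$, they project onto all $(L_W,L_N,L_E)$ that satisfy the three strict triangle inequalities. We have arranged for these to hold.
\item For $\sigma_\alpha$, they project onto all positive $(L_W,L_N)$ with $\alpha L_W<L_N$.
\end{itemize}
Choose such an extension in each tile that is not blank. These choices do not conflict. Give all remaining ports the load $1$. For a blank tile, every positive vector is a positive combination of the listed ones. Now apply Lemma~\ref{lem:tile}(b) to all tiles with a common small $\varepsilon$, and then Lemma~\ref{lem:glue}. \qed
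\end{proof}

It remains to let arcs cross. The usual planar crossover adds two signals and then cancels each of them from the sum; see~\cite{m81} for the Boolean case. It relies on exact copies, which strict inequalities do not provide. The following variant uses feedback in their place.

\begin{lemma}\label{lem:cross}
There is a network of six nodes, none of them a scale node, that is drawn in a disk without crossings and has the following property. Arcs $x,y$ enter the disk and arcs $x',y'$ leave it, in the cyclic order $x,y,x',y'$. Positive values on these four arcs extend to a solution if and only if $x<x'$ and $y<y'$.
\end{lemma}

\begin{proof}
Arrange the nodes in two rows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{sum: }x+u<c_1&\text{join: }c_1,c_2<c&\text{sum: }y+v<c_2\\[2pt]
\text{fork: }a<u,y'&\text{split: }c<a+b&\text{fork: }b<v,x'.
\end{array}
\]
The seven internal arcs connect horizontal or vertical neighbors in this array, and the four external arcs attach at its corners in the required order. In a solution, $x+a<c<a+b$, so $x<b<x'$. Symmetrically, $y<a<y'$. Conversely, choose $b\in(x,x')$ and $a\in(y,y')$. For small $\delta>0$, put $u=a+\delta$, $v=b+\delta$, $c=a+b-\delta$ and $c_1=c_2=a+b-2\delta$. \qed
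\end{proof}

We say that $T$ \emph{represents} a set $C\subseteq\reals^n$ if there are $n$ gaps whose joint values, taken over all admissible sites for $T$, form exactly $C$. In particular, $T$ is then a power diagram if and only if $C\neq\emptyset$. For a matrix $M$, write $C(M)=\{x:x>0,\ Mx>0\}$, where inequalities between vectors hold in every component.

\begin{theorem}[Universality]\label{thm:univ}
Let $M$ be a real $m\times n$ matrix.
\begin{enumerate}
\item[(a)] The cone $C(M)$ is represented by a triangulation of a rectangle with $O(mn)$ triangles. It can be computed from $M$ with $O(mn)$ arithmetic operations and comparisons.
\item[(b)] If all entries of $M$ lie in $\{0,\pm1,\pm2\}$, then $C(M)$ is represented by a lattice triangulation of an $O(n)\times O(m)$ rectangle with edges of length at most $\sqrt5$. It can be computed in logarithmic space.
\item[(c)] If $M$ is any integer matrix, then $C(M)$ is represented by a lattice triangulation with edges of length at most $\sqrt5$, whose size is polynomial in the binary size of $M$.
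\end{enumerate}
\end{theorem}

\begin{proof}
We first rewrite each row of $Mx>0$ as an inequality between two sums, a \emph{small side} and a \emph{large side}. For (b), move the negative terms to the small side, write $2x_j$ as $x_j+x_j$, and add $x_1$ to both sides. For (a), divide row $i$ by $1+\sum_j|M_{ij}|$, so that all $|M_{ij}|<1$, and write it as
\[
\sum_j(\alpha_{ij}x_j+\alpha_{ij}x_j)<\sum_j(x_j+x_j+x_j),\qquad \alpha_{ij}=\frac{3-M_{ij}}2\in(1,2).
\]
In both cases, each variable occurs at most three times on each side, and $x_1$ occurs on both sides.

Take an array of square blocks with $m$ rows and $n$ columns. For each $j$, draw a \emph{variable path} that starts at a terminal, climbs column $j$, turns above the array, and descends column $j$ to another terminal. Its topmost arc will carry $x_j$. For each $i$, draw a \emph{row path} that starts at a terminal, runs to the right through row $i$, turns, and runs back to column $1$. For each occurrence of $x_j$ in inequality $i$, add a connection inside block $(i,j)$:
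\begin{itemize}
\item For a term on the small side, it leads from a new fork on the descending part of the variable path to a new sum on the rightward part of the row path. In case (a), it passes through a node that scales by $\alpha_{ij}$.
\item For a term on the large side, it leads from a new split on the leftward part of the row path to a new join on the climbing part of the variable path. For the last such term in row $i$, omit the split and let the row path end in the join.
\end{itemize}

Ignore crossings for the moment. In a solution, values increase along each variable path. So every value delivered to a row path exceeds its term on the small side, and every value taken from a row path is less than its term on the large side. By the constraints along the row path, the total delivered is less than the total taken. Hence $x\in C(M)$.

Conversely, let $x\in C(M)$. Give the arcs of variable path $j$ and of its connections values very close to $x_j$, or to $\alpha_{ij}x_j$ after a scale node, subject to the constraints at the forks, joins and scale nodes. This is possible since these arcs form a tree, if the ends on row paths are regarded as leaves. As the inequalities of $C(M)$ are strict, each row path still receives less than it gives away. Starting from a small value at its terminal, give the arcs before its last sum slightly more than the total received so far. Give the later arcs that enter splits slightly less than the total still to be given away. This is a solution. Thus the solutions project onto $C(M)$.

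Now draw the connections in general position and replace each crossing by the network of Lemma~\ref{lem:cross}. This cuts arcs into pieces along which the values must increase. The values on the first pieces then form a solution of the old network. Conversely, every old solution extends to the pieces, since all constraints are strict. The topmost arcs are not crossed, so their values still range over $C(M)$.

Up to the parameters $\alpha_{ij}$, there are finitely many kinds of blocks. Fix a grid drawing for each kind, all of the same size and with the paths meeting the boundary at the same positions. Together they give a grid drawing of size $O(n)\times O(m)$, and Lemma~\ref{lem:net} gives the triangulation. The tiles of block $(i,j)$ depend only on the (normalized) entry $M_{ij}$ and on the position of the block. This proves (a) and (b), including the bounds on the computation.

For (c), let all $|M_{ij}|<2^{\beta+1}$. Put $u_{j0}=v_{j0}=x_j$, and introduce positive variables with $u_{jl}<2u_{j,l-1}$ and $v_{jl}>2v_{j,l-1}$ for $1\le l\le\beta$. Then $u_{jl}<2^lx_j<v_{jl}$ for $l\geq1$, and all these variables can be simultaneously arbitrarily close to $2^lx_j$. Expand the entries of $M$ in binary, and replace each term $2^lx_j$ by $u_{jl}$ and each term $-2^lx_j$ by $-v_{jl}$. The solutions of the new system project onto $C(M)$, and (b) applies. \qed
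\end{proof}

Writing $z=x-x'$ with $x,x'>0$, we see that every open rational polyhedral cone $\{z:Mz>0\}$ is a linear image of the set of admissible sites of a triangulation as in (c).

For square matrices, the size in (b) is optimal up to a constant factor. The systems $y_i>\sum_{j\in I_i}x_j$ for $i\le n$, with $I_i\subseteq\{1,\dots,n\}$, define $2^{n^2}$ distinct cones in the positive orthant of $\reals^{2n}$. An $a\times b$ rectangle has at most $2^{3ab}$ lattice triangulations~\cite{a03}, and $k$ triangles offer at most $2k^2$ gaps. If at most $k$ triangles suffice for each of these cones, then $n^2=O(k+n\log k)$, and so $k=\Omega(n^2)$.

\section{Lower Bounds for Detection}\label{sec:lower}

We use twice a standard consequence of Cramer's rule. If $Q$ is an integer matrix, then every extreme ray of $\{y\ge0:Qy=0\}$ has a generator whose nonzero entries are absolute values of minors of $Q$. Here the empty minor is $1$.

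The first result concerns the word ``weakly'' in the running time of~\cite{bf17}. By \emph{linear feasibility} we mean deciding whether $Mz\le b$ has a real solution, for integer $M$ and $b$.

\begin{theorem}\label{thm:lp}
Linear feasibility with $m$ inequalities and $n$ variables reduces to an instance of Problem~\ref{prob} with $O(mn)$ triangles, using $O(mn)$ arithmetic operations and comparisons on numbers of polynomial size. Problem~\ref{prob} has a strongly polynomial algorithm if and only if linear feasibility has one.
\end{theorem}

\begin{proof}
Let $H=1+\sum_{i,j}|M_{ij}|$ and $K=mH^n$. Consider the system
\begin{equation}\label{eq:strict}
K\,M(x-x')<t\,(Kb+\mathbf 1),\qquad x,x'>0,\quad t>0 .
\end{equation}
If $Mz\le b$, then~\eqref{eq:strict} holds with $t=1$ and $x-x'=z$. If $Mz\le b$ is infeasible, then by Farkas' lemma some extreme ray of $\{y\ge0:M^Ty=0\}$ has $y^Tb<0$. It has an integer generator $y$ with entries at most $H^n$, so $y^Tb\le-1$ and $y^T\mathbf 1\le K$. Multiplying~\eqref{eq:strict} by $y^T$ would give $0<t(Ky^Tb+y^T\mathbf 1)\le0$. So the two systems are feasible together, and we apply Theorem~\ref{thm:univ}(a) to~\eqref{eq:strict}.

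In the other direction, Problem~\ref{prob} asks whether~\eqref{eq:equil} has a solution with all $\lambda_e\ge1$. \qed
\end{proof}

This reduction puts the numerical data into the positions of the vertices. The next result shows that the combinatorial pattern alone is hard as well, and it locates the exact edge length at which hardness begins.

\begin{theorem}\label{thm:p}
Every lattice triangulation of a rectangle whose edges are shorter than $\sqrt5$ is a power diagram. For lattice triangulations with edges of length at most $\sqrt5$, Problem~\ref{prob} is P-complete under logarithmic-space reductions.
\end{theorem}

\begin{proof}
The edges of a lattice triangulation are primitive vectors. If they are shorter than $\sqrt5$, the triangulation consists of unit squares with one diagonal each. Every such square has a lifting, and there are no loads to match. The proof of Lemma~\ref{lem:glue}, with unit squares as boxes, gives a lifting of the rectangle.

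Problem~\ref{prob} is in P by~\cite{bf17}. For hardness, we reduce from the monotone circuit value problem, which is P-complete~\cite{g77}. Number the inputs and gates $1,\dots,n$ in topological order, with $n$ the output. Take positive variables $t,x_1,\dots,x_n$ with the constraint $t<x_n$ and
\[
\begin{array}{l@{\qquad}l}
x_g<t&\text{if $g$ is a true input},\\
x_g<x_a,\ \ x_g<x_b&\text{if }g=a\vee b,\\
2x_g<x_a+x_b&\text{if }g=a\wedge b.
\end{array}
\]
By induction, $x_g<t$ for every true $g$. So the system is infeasible if the output is true.

If the output is false, let $t=1$. Put $x_g=1+4^{-g}$ for false $g$ and $x_g=1-4^{-n}g/n$ for true $g$. For $a<g$, we have $x_g<x_a$ unless $g$ is false and $a$ is true. This verifies all constraints except those of a false gate $g=a\wedge b$. Such a gate has a false predecessor, so $x_a+x_b\ge2+4\cdot4^{-g}-4^{-n}>2x_g$.

By Theorem~\ref{thm:univ}(b), we obtain a lattice triangulation that is a power diagram exactly if the output is false. Since P is closed under complement, the claim follows. \qed
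\end{proof}

In particular, unless $\mathrm{NC}=\mathrm{P}$, detection cannot be done in polylogarithmic time with polynomially many processors.

We turn to an unconditional bound. On a yes-instance, the method of~\cite{bf17} returns sites, and numerical stability is named there among its advantages. To measure the precision that any such method needs, consider the ratio of the largest to the smallest distance $\|s_i-s_j\|$ over pairs of cells that share an edge. The \emph{spread} of a power diagram is the infimum of this ratio over all admissible sites. Let $\mathcal T(k,\ell)$ be the set of yes-instances of Problem~\ref{prob} with at most $k$ triangles, integer vertices, edges of length at most $\ell$, and a corner at the origin. Rational numbers are written with numerator and denominator in binary.

\begin{theorem}\label{thm:size}
For all $\ell\ge\sqrt5$ and all $k$ above an absolute constant, the following hold with absolute implied constants.
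\begin{enumerate}
\item[(a)] Every $T\in\mathcal T(k,\ell)$ has a description~\eqref{eq:pd} by integers of absolute value $\ell^{O(k)}$. So its spread is $\ell^{O(k)}$, and $O(k^2\log\ell)$ bits suffice to write the description.
\item[(b)] Some $T\in\mathcal T(k,\ell)$ has spread $\ell^{\Omega(k)}$, and any admissible rational sites for it take $\Omega(k^2\log\ell)$ bits in total. For $\ell=\sqrt5$, this $T$ can be chosen as a lattice triangulation of a square.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write~\eqref{eq:equil} as $Q\lambda=0$. By Euler's formula, $Q$ has at most $k$ rows and at most $2k$ columns. Its columns have norm at most $2\ell$, so its minors are at most $(2\ell)^k$ in absolute value. Since a positive stress exists, each inner edge lies in the support of an extreme ray of $\{\lambda\ge0:Q\lambda=0\}$. Adding one generator for each edge gives an integer stress with $1\le\lambda_e\le2k(2\ell)^k$. Set $s_1=0$ and $\gamma_1=0$. Propagate across the edges $e$ by $s_j-s_i=\lambda_ea_{ij}$ and $\gamma_j-\gamma_i=\lambda_ea_{ij}^Tv$, where $v$ is an endpoint of $e$. This gives integers of the claimed size, and distinct integer sites have distance at least $1$.

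(b) A \emph{$K$-amplifier} is a planar network with an entering arc $x$ and a leaving arc $x'$ on its outer face, whose positive values extend to a solution exactly if $Kx<x'$. A fork $x<u,v$ followed by a sum $u+v<x'$ is a $2$-amplifier without scale nodes. We use it if $\ell<18$.

If $\ell\ge18$, let $K=\lfloor\ell/9\rfloor$ and $\alpha=2-1/K$, and take the five nodes
\[
x+u<c,\qquad c<c_1+c_2,\qquad c_1,c_2<z,\qquad z<x',v,\qquad \alpha v<u .
\]
They form a cycle with one doubled arc. The constraints imply $x+\alpha z<2z$, that is, $Kx<z<x'$. Conversely, any such $z$ extends to a solution with $v,c_1,c_2$ close to $z$ and $u$ close to $\alpha z$. So this is a $K$-amplifier. Its tile $\sigma_\alpha$ has the vertex $r=(1,2-\frac2{3K})$, and all tiles have edges shorter than $3$. Magnifying a mosaic by $3K$ therefore gives integer vertices and edges shorter than $9K\le\ell$. Magnification does not change the admissible sites. In both cases, $K=\ell^{\Omega(1)}$.

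Connect $t$ amplifiers in series between two terminals. Draw the chain back and forth in a grid of size $O(\sqrt t)\times O(\sqrt t)$, apply Lemma~\ref{lem:net}, and use enough blank boxes to fill a square. For a suitable $t=\Theta(k)$, the result $T$ has at most $k$ triangles. The network has a solution, so $T\in\mathcal T(k,\ell)$. In every lifting, the marked loads $x_0,\dots,x_t$ of the connecting arcs satisfy $x_i>Kx_{i-1}>0$.

Each $x_i$ is a gap between two sites of the tile that follows its port, and these $t+1$ tiles are distinct lattice tiles. A tile has twelve triangles, so some adjacent sites have distance at least $x_t/11$. By~\eqref{eq:load}, an inner edge $e$ at the port of $x_0$ has $\lambda_e\le x_0$ before magnification, so the sites on its two sides have distance at most $\sqrt5\,x_0$. Hence the spread is at least $K^t/(11\sqrt5)=\ell^{\Omega(k)}$.

Finally, consecutive numbers $\log_2x_i$ differ by more than $\log_2K$. So at least $t/2$ of them have absolute value at least $\frac t4\log_2K$. If a positive number $x$ is the difference of two fractions with $\beta$ bits in total, then $|\log_2x|\le\beta+1$. The $x_i$ involve disjoint pairs of sites, and so the sites take $\Omega(t^2\log K)$ bits. \qed
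\end{proof}

Thus an algorithm that writes out the sites needs $\Omega(k^2)$ bit operations on some lattice triangulations, although these are described by $O(k\log k)$ bits. On the same instances, every feasible point of the linear program in~\cite{bf17}, which requires $\lambda_e\ge1$, has an entry of size $2^{\Omega(k)}$.

None of this depends on the domain being a rectangle. Extend a triangulation $T$ of $R$ to the plane by drawing, from each boundary vertex, an outward ray perpendicular to each side that contains it. The $O(k)$ new cells are half-strips and quadrants. For $d\ge2$, multiply all cells by $\reals^{d-2}$. Given a convex set $D\subseteq\reals^d$ with nonempty interior, shrink and translate this complex until $R\times\{0\}$ lies in the interior of $D$. Let $T^D$ be its restriction to $D$.

\begin{proposition}\label{prop:domain}
The complex $T^D$ is a power diagram if and only if $T$ is. In admissible sites for $T^D$, the first two coordinates of the sites of the original cells are admissible for $T$.
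\end{proposition}

\begin{proof}
Shrinking and translating do not affect the admissible sites. Restricting~\eqref{eq:pd} to $R\times\{0\}$ gives the second claim and one direction of the first. For the other direction, let $f$ be a lifting of $T$, and let $\pi(x)$ be the point of $R$ nearest to $x\in\reals^2$. The function $f(\pi(x))+\mu\|x-\pi(x)\|_1$ is continuous, and affine on each cell of the extension. It folds strictly convexly along the inner edges of $T$. It does so along the rays at vertices other than corners, because the loads there are positive. For large $\mu$, it also does so along the sides of $R$ and the rays at the corners. Hence it is convex, and its affine pieces give~\eqref{eq:pd} in the plane. Append $d-2$ zeros to the sites. \qed
\end{proof}

\section{Consequences for Information Elicitation}\label{sec:app}

We revisit the three applications in~\cite{bf17}. In each of them, cells are given by linear inequalities together with their adjacency structure, so the linear program of~\cite{bf17} performs the power diagram test in polynomial time.

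\subsubsection*{Property Elicitation.}

A finite property assigns to each of finitely many reports $i$ the set $P_i$ of beliefs for which this report is desired. A score pays $S(i,o)$ for report $i$ and outcome $o$. It \emph{elicits} the property if each $P_i$ is exactly the set of beliefs under which $i$ maximizes the expected payment. Expected payments are arbitrary affine functions of the belief, so a property is elicitable exactly if its cells form a power diagram~\cite{ls09,fk14}. For three outcomes, the beliefs form the triangle $D=\{x\in\reals^2:x\ge0,\ x_1+x_2\le1\}$.

\begin{corollary}
For finite properties on three outcomes, deciding elicitability is P-complete. Moreover, for all large $k$, there is an elicitable property on three outcomes with at most $k$ reports, described by numbers of $O(\log k)$ bits, for which the following holds. Every score with values in $[0,1]$ that elicits it has two distinct reports $i,j$ with $|S(i,o)-S(j,o)|\le2^{-\Omega(k)}$ for all outcomes $o$.
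\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:p} and Proposition~\ref{prop:domain}. For the second, take $T^D$, where $T$ is a triangulation with $\Theta(k)$ triangles from Theorem~\ref{thm:size}(b) for $\ell=\sqrt5$. The gradients of the expected payments are admissible sites, and they lie in $[-1,1]^2$. By the bound on the spread, two adjacent cells have gradients at distance $2^{-\Omega(k)}$. Their expected payments agree on the common edge. So they differ by $2^{-\Omega(k)}$ on all of $D$, and in particular at its three corners. \qed
\end{proof}

For such a property, a truthful contract exists. With a bounded budget, however, it always leaves the agent with an exponentially small incentive to distinguish some pair of reports.

\subsubsection*{Peer Prediction.}

With $k$ signals, a maximal belief model constraint divides the $(k-1)$-dimensional simplex into $k$ cells. It admits a truthful mechanism exactly if the cells form a power diagram~\cite[Corollary~3.5]{fw17}. Apply Proposition~\ref{prop:domain} to this simplex, choosing $k$ as the number of cells in the extension of $T$. By Theorem~\ref{thm:p}, the existence of a mechanism is P-hard, even if the constraint refers to the probabilities of only two of the signals.

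\subsubsection*{Mechanism Design.}

Consider one agent, three outcomes and the type space $\reals^3$. The question in~\cite{bf17} is whether one can assign lotteries and payments to given cells of types so that the resulting mechanism is truthful; we require the lotteries to be pairwise distinct. Let the cells depend only on $x=(t_1-t_3,t_2-t_3)$. A type $t$ values the lottery $\pi$ at $t_3+\pi_1x_1+\pi_2x_2$. So a truthful assignment gives a description~\eqref{eq:pd} of the cells in the $x$-plane, with sites $(\pi_1,\pi_2)$ and payments $\gamma_i$. Conversely, admissible sites can be scaled and translated into the triangle of lotteries. By Proposition~\ref{prop:domain} with $D=\reals^2$, the question is P-hard, and some yes-instances with $k$ cells force two of the lotteries to lie within $2^{-\Omega(k)}$ of each other.

\section{Conclusion}\label{sec:concl}

We have shown that triangulations of a rectangle can express every system of strict homogeneous linear inequalities, and that four fixed tiles suffice for the rational ones. The weakly polynomial bound of Borgwardt and Frongillo can therefore be made strongly polynomial exactly if this can be done for linear feasibility in general. Detection is P-complete as soon as lattice triangulations may use a knight's move, and the worst-case size of the sites matches the bound from Cramer's rule up to a constant in the exponent.

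Theorems~\ref{thm:lp} and~\ref{thm:p} are reductions, and they do not exclude faster sequential algorithms that exploit planarity. The quadratic bound of Theorem~\ref{thm:size} applies to writing the sites, and not to the yes-or-no decision. For lattice triangulations with edges of unrestricted length, our bounds place the largest spread between $2^{\Omega(k)}$ and $2^{O(k\log k)}$, and we do not know its true order. Finally, all of our results concern exact detection. For elicitation with a bounded budget, it would be useful to know how much the incentives can be improved if the cell boundaries may move slightly.

\end{document}
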